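# FRACTIONAL FACETS FROM MINIMAL COVERS: SMALL DENOMINATORS AND NP-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Zemel showed that a facet of the knapsack polytope lifted from a minimal cover escapes sequential lifting exactly when it has a fractional coefficient, and they gave a sufficient condition for such facets to exist. We determine how far this condition can be improved. A minimal cover has a fractional facet if and only if, after some variables outside the cover are deleted, it has one whose nonzero fractional parts follow one of three patterns built from $1/q$ and $1-1/q$. Hence a cover with a fractional facet always has one whose common denominator is smaller than the number of coefficients left undetermined by the Balas–Zemel bounds. This estimate is attained, and none of the three patterns can be omitted.

Further, we prove that deciding whether a given minimal cover has a fractional facet is strongly NP-complete. It remains so for covers with only two distinct weights, all of whose lifted facets are half-integral. For covers of any fixed size the question can be decided in polynomial time.

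## 1. Introduction and preliminaries

We ask when sequential lifting, applied to a given minimal cover of a knapsack inequality, produces every facet that can be lifted from that cover. Our starting point is the description of these facets by Balas and Zemel [2], restated below as Theorem 1.

In § 2 we give a necessary and sufficient condition for sequential lifting to miss a facet (Theorem 2). Whenever it misses one, it misses one with a small denominator.

In § 3 we show by examples that the patterns and the denominator bound in this condition cannot be reduced. We then prove that testing the condition is strongly NP-complete (Theorem 3). Thus no sufficient condition that can be checked in polynomial time is also necessary, unless P = NP.

Finally, in § 4 we show that the lower bound needs large covers: the problem is polynomial for each fixed cover size (Theorem 4).

We write $v(M)=\sum_{j\in M}v_j$. Let $N=\{1,\dots,n\}$, let $a_0,\dots,a_n$ be positive integers with $a_j\le a_0$, and for $V\subseteq N$ put
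$$P_V=\operatorname{conv}\Big\{x\in\{0,1\}^V \;\Big|\; \sum_{j\in V}a_jx_j\le a_0\Big\},\qquad P=P_N .$$
A set $M$ is *feasible* if $a(M)\le a_0$. A minimal infeasible set is a *minimal cover*. We fix a minimal cover $S=\{1,\dots,s\}$ with $a_1\ge\dots\ge a_s$, and set
$$\mu_h=a_1+\dots+a_h\quad(0\le h\le s),\qquad \lambda=\mu_s-a_0 .$$
Then $0<\lambda\le a_s$. A *lifted facet* is a facet of the form
$$\sum_{j\in S}x_j+\sum_{j\in N-S}\alpha_jx_j\le s-1. \tag{1}$$
It is *fractional* if some $\alpha_j$ is not an integer. The same terms apply to $P_V$ when $S\subseteq V$.

*Sequential lifting* [15] brings in one variable at a time and gives it the largest coefficient that preserves validity. Each step turns a facet of $P_V$ into a facet of $P_{V\cup\{j\}}$ (see [13, § II.2.1]).

For feasible $M\subseteq N-S$ let
$$\beta'_M=s-1-\max\{|C| \mid C\subseteq S,\ C\cup M\text{ feasible}\}.$$
Equivalently, $\beta'_M$ is the integer $h$ such that
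$$\mu_h<a(M)+\lambda\le\mu_{h+1}. \tag{2}$$
Put $h_j=\beta'_{\{j\}}$ and $J=\{j\in N-S\mid a_j<\mu_{h_j}\}$. Note that $1\le h_j\le s-1$ for $j\in J$. Define
$$\rho(M)=h(M)-\beta'_M,\qquad Q=\{y\in\mathbb R^J\mid y(M)\ge\rho(M)\text{ for all feasible }M\subseteq J\}.$$
The polyhedron $Q$ is the polyhedron $T$ of [2], written in the variables $y_j=1-\delta_j$.

**Theorem 1** (Balas and Zemel [2, Theorem 9 and Corollary 9.1]). *The inequality (1) is a facet of $P$ if and only if $\alpha_j=h_j$ for $j\notin S\cup J$ and $\alpha_j=h_j-y_j$ for $j\in J$, where $y$ is a vertex of $Q$. All vertices of $Q$ lie in $[0,1]^J$. The facet can be obtained from $S$ by sequential lifting if and only if $y$ is integral.*

The case $J=\emptyset$ is due to Balas [1], and Zemel [19] showed that integral lifted facets can be computed and recognized in polynomial time.

For fractional facets, Theorem 10 of [2] gives a sufficient condition, under which the nonzero fractional parts all equal $1-1/q$ for some $q$. Procedures that can produce fractional coefficients appear in [7], [9] and [12]. Prasad, Vitercik, Balcan and Sandholm [16] give a sufficient condition for a half-integral lifted facet. They ask when further half-integral facets arise and how to find them efficiently. Theorem 3 shows that finding a fractional one is NP-hard in general.

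The known hardness results concern a *given* inequality. Testing the validity of (1) is coNP-complete (Hartvigsen and Zemel [10]), and recognizing knapsack facets is $D^p$-complete (Chen and Zhu [4]). These results do not show that the existence question is hard. Nor does the definition place that question in NP, since an arbitrary fractional facet is not an evident certificate.

We borrow two tools. The counting argument in Lemma 5 comes from Lehman's work on minimally nonideal matrices [11], [18], and rests on an inequality of de Bruijn and Erdős [3]. The corresponding theory for set packing is in Padberg [14]. Sebő [17] treated systems that contain both packing and covering rows. His rows bound the same variables from opposite sides, whereas all of ours bound $y$ from below, so we give the argument in full. Second, Ding, Feng and Zang [6] proved that integrality of the fractional edge cover polyhedron is coNP-complete. We use the odd cycle criterion behind their result, but need special graphs that can be encoded by a single minimal cover.

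## 2. Elementary facets

Let $E$ be the index set of the nonintegral coefficients of a lifted facet. We call the facet *elementary* if, for some integer $q$ with $2\le q\le|E|-1$, the fractional parts of these coefficients follow one of the patterns

- (P1) all equal $1/q$;
- (P2) all equal $1-1/q$;
- (P3) one equals $1/q$ and all others equal $1-1/q$.

Our aim is to show that every fractional facet is accompanied by an elementary one. The property of $\rho$ that we need is the following, which is also a consequence of [2, Theorems 3 and 8].

**Lemma 1.** *We have $\rho(\emptyset)=\rho(\{j\})=0$. If $M,M'\subseteq J$ are disjoint and $M\cup M'$ is feasible, then*
$$\rho(M\cup M')\le\rho(M)+\rho(M')+1 .$$

**Proof.** The first statement is immediate. For the second, let $h=\beta'_M$ and $k=\beta'_{M'}$. We must show that $\beta'_{M\cup M'}\ge h+k-1$. If $h=0$ or $k=0$, this follows by monotonicity. Otherwise (2) and $\lambda\le a_h$ give $a(M)>\mu_{h-1}$, so
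$$\mu_s\ge a(M\cup M')+\lambda>\mu_{h-1}+\mu_k\ge\mu_{\min\{s,\,h+k-1\}} .$$
Hence $h+k-1<s$, and (2) gives the claim. Q.E.D.

Let $\bar Q=Q\cap[0,1]^J$. Every vertex of $Q$ is a vertex of $\bar Q$.

**Lemma 2.** *Let $y$ be a vertex of $\bar Q$ and let $L=\{j\mid y_j=1\}$. Then the restriction of $y$ to $J-L$ defines, as in Theorem 1, a lifted facet of $P_{N-L}$. In particular, $P$ has a fractional lifted facet if and only if $\bar Q$ has a fractional vertex.*

**Proof.** By Lemma 1, $\rho(M)\le\rho(M-L)+|M\cap L|$. So on the face where all coordinates in $L$ equal 1, the constraints that meet $L$ are redundant. The remaining upper bounds are slack at $y$. Hence the restriction of $y$ is a vertex of the polyhedron $Q$ belonging to $P_{N-L}$, and Theorem 1 applies. Lifting the variables of $L$ sequentially extends the resulting facet to $P$. Q.E.D.

Call $K\subseteq J$ *admissible* if $\rho(K')\le0$ for all feasible $K'\subseteq K$. For admissible $K$ and $R\subseteq J-K$ put
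$$\rho_K(R)=\max\{\rho(R\cup K')\mid K'\subseteq K,\ R\cup K'\text{ feasible}\},$$
with $\max\emptyset=-\infty$. Lemma 1 gives
$$\rho_K(R\cup\{j\})\le\rho_K(R)+1. \tag{3}$$
For $E\subseteq J-K$, consider the face of $\bar Q$ on which $y=0$ on $K$ and $y=1$ outside $K\cup E$. We identify it with
$$F(K,E)=\{y\in[0,1]^E\mid y(R)\ge\rho_K(R),\ \emptyset\ne R\subseteq E\}.$$

Let $F=F(K,E)$. Two elements $i,j\in E$ *conflict* if $y_i+y_j\ge1$ throughout $F$. A *trace* on $R\subseteq E$ is a set $\{i\in R\mid z_i=1\}$, where $z$ is a 0–1 point of $F$ with $z(R)=\rho_K(R)$.

**Lemma 3.** *Let $\rho_K(R)=k\ge2$. Any two elements of a trace on $R$ conflict. Moreover, either all traces on $R$ lie in one set of size $k+1$, or they all contain one set of size $k-1$.*

**Proof.** Choose a feasible $M=R\cup K'$ with $K'\subseteq K$ and $\rho(M)=k$, and let $Z$ be a trace. Some point of $\bar Q$ vanishes on $M-Z$, so $\rho(M-Z)\le0$. Given distinct $i,j\in Z$, split $M$ into $\{i,j\}$, the set $M-Z$, and $k-2$ singletons. Lemma 1 gives $k\le\rho(\{i,j\})+k-1$. Thus $i$ and $j$ conflict.

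It follows that $|Z-Z'|\le1$ for any two traces, because the point defining $Z'$ vanishes on $Z-Z'$. If $Z\ne Z'$, every trace therefore contains $Z\cap Z'$ or lies in $Z\cup Z'$. A trace with only the first property would have two elements outside a trace with only the second. So one of the two properties is shared by all traces. Q.E.D.

*Remark 1.* Suppose $\bar Q$ is integral and $y(M)\ge\rho(M)\ge2$ defines one of its facets. Then each element of $M$ lies in some trace and outside another, so $\rho(M)=|M|-1$. Thus, when sequential lifting finds every lifted facet, $\bar Q$ is described by its bounds, set covering constraints in $y$, and set packing constraints in $1-y$.

From here through Proposition 1, assume that $\bar Q$ has a fractional vertex. Choose one whose set $E$ of fractional coordinates is minimal under inclusion. Let $K$ be its set of zero coordinates and $u$ its restriction to $E$. Put $e=|E|$ and $F=F(K,E)$. Then $u$ is a vertex of $F$ in the open unit cube. By the choice of $E$:

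> (∗) Every point of $F$ that has a coordinate equal to 0 or 1 is a convex combination of 0–1 points of $F$.

In particular, this holds for the point $u^j\in F$ obtained by raising $u_j$ to 1.

Call a nonempty set $R\subseteq E$ *tight* if $u(R)=\rho_K(R)$. For a tight set, $u(R)$ is an integer between 1 and $|R|-1$. There are $e$ tight sets with linearly independent incidence vectors, and hence $e\ge3$. A tight set is a *covering set* if $u(R)=1$ and a *packing set* if $u(R)=|R|-1$. A tight pair is of both types. Any two elements of a packing set conflict.

**Lemma 4.** (i) *Every tight set $R\neq E$ is a covering set or a packing set.*

(ii) *If $E$ is tight, then $e\ge4$ and $u(E)=2$. One coordinate of $u$ equals $1-1/(e-2)$, and the others equal $1/(e-2)$.*

**Proof.** (i) Let $k=u(R)\ge2$ and take $j\in E-R$. By (∗), applied to $u^j$, the restriction of $u$ to $R$ is a convex combination of incidence vectors of traces. So the traces cover $R$ and have no common element. Lemma 3 gives $|R|=k+1$.

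(ii) Let $k=u(E)$. If $k=1$ or $k=e-1$, then $u(R)$ is fractional for every nonempty proper subset $R$. Then $E$ would be the only tight set, which is impossible. Hence $2\le k\le e-2$.

For each $j$ we have $u^j(E)<k+1$, so by (∗) some trace on $E$ contains $j$. Since $e\ge k+2$, Lemma 3 gives a set $U$ of size $k-1$ such that $U\cup\{v\}$ is a trace for every $v\in W=E-U$. Here $|W|\ge3$, and each element of $U$ conflicts with all other elements of $E$.

Let $R\ne E$ be tight. Suppose that $R$ is a covering set with $|R|\ge3$. It contains no conflicting pair, so $R\subseteq W$. It meets every trace, so $R=W$. But then $u(U)=k-1=|U|$, a contradiction.

Thus $R$ is a packing set. It contains at most one element of $W$, since otherwise some trace would omit two elements of $R$. Take $j\in W-R$ and decompose $u^j$ by (∗). Every point in the decomposition has a zero in $R$, and therefore equals 1 on $U-R$. Since all $u_i<1$, this forces $U\subseteq R$.

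So all tight sets contain $U$, and linear independence gives $|U|=1$ and $k=2$. The tight sets are then $E$ and the $e-1$ pairs $U\cup\{v\}$. Solving their equations gives the stated values. Q.E.D.

Suppose now that $E$ is not tight. A *basis* is a family $\mathcal B$ of $e$ tight sets with linearly independent incidence vectors. Let $c_j$ be the number of members of $\mathcal B$ that contain $j$. A 0–1 point $z$ with $z(R)=u(R)$ *marks* one element of $R\in\mathcal B$. This is its unique 1 in $R$ if $R$ is a covering set, and its unique 0 in $R$ otherwise.

**Lemma 5.** *Suppose $E$ is not tight. Let $\mathcal B$ be any basis and let $j\in E$.*

(i) *The members of $\mathcal B$ that omit $j$ all have size $c_j$, and their union is $E-\{j\}$.*

(ii) *There is a set $\mathcal Z_j$ of $c_j$ points $z\in F\cap\{0,1\}^E$ with $z_j=1$ and $z(R)=u(R)$ for all these members $R$. Each element of each such $R$ is marked by exactly one point of $\mathcal Z_j$.*

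(iii) *These members are all covering sets or all packing sets.*

**Proof.** Consider the affine space
$$A_j=\{y\mid y_j=1,\ y(R)=u(R)\text{ for all }R\in\mathcal B\text{ with }j\notin R\}.$$
It has dimension $c_j-1$. By (∗) and Carathéodory's theorem, $u^j$ lies in the convex hull of a set $\mathcal Z_j$ of at most $c_j$ 0–1 points of $F\cap A_j$. If $j\notin R\in\mathcal B$, every element of $R$ is marked by one of these points, because $u$ lies in the open cube. Hence $|R|\le|\mathcal Z_j|\le c_j$. Summing over all pairs $(R,j)$ with $j\notin R\in\mathcal B$, we obtain
$$e=\sum\frac1{e-|R|}\le\sum\frac1{e-c_j}=|\{j\mid c_j<e\}|\le e .$$
So every $j$ is omitted by some member, and $|R|=|\mathcal Z_j|=c_j$ whenever $j\notin R$. This proves (ii).

If all members that omit $j$ also omitted some $i\ne j$, then $c_i=c_j$. The elements $i$ and $j$ would then lie in the same members, contrary to linear independence. This completes (i).

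For (iii) we may assume $c_j\ge3$. Consider only members that omit $j$. An element of a covering member has value 1 in exactly one point of $\mathcal Z_j$. An element of a packing member has value 1 in exactly $c_j-1$ points. So the two types involve disjoint sets of variables. If both occurred, $A_j$ would be a product of two affine spaces. Each would have dimension at least $c_j-1$, since the restrictions of the points of $\mathcal Z_j$ to a member are affinely independent. This contradicts $\dim A_j=c_j-1$. Q.E.D.

Fix a basis $\mathcal B$, and let $H$ be the bipartite graph that joins each $R\in\mathcal B$ to the elements it omits.

**Proposition 1.** *One of the following holds.*

(a) *One coordinate of $u$ equals $1-1/q$ and the others equal $1/q$, with $q\ge2$. Either $q=e-2$ and $E$ is tight with $u(E)=2$, or $q=e-1$ and there is a covering set of size $e-1$.*

(b) *All sets $E-\{j\}$ are packing sets, and $u\equiv1-1/(e-1)$.*

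(c) *$E$ is not tight, $H$ is connected, and all members of $\mathcal B$ have one size $r$, where $2\le r\le e-1$. Either they are all covering sets and $u\equiv1/r$, or they are all packing sets and $u\equiv1-1/r$.*

**Proof.** If $E$ is tight, Lemma 4 gives (a). Assume that it is not. By Lemma 5, $H$ has no isolated nodes, and the members in one component have the same size and type. Each component is regular, so it has equally many members and elements. If $H$ is connected, a constant vector solves the equations of $\mathcal B$, and (c) holds.

Let $H$ be disconnected, and let $E_1,E_2,\dots$ be the element sets of its components. A member in component $t$ contains $E-E_t$. So two members $R,R'$ in different components $t,t'$ satisfy $R\cup R'=E$. We claim that
$$|R\cap R'|\ge\min\{2,\ |R|-1,\ |R'|-1\}. \tag{4}$$
If $R=E-E_t$, then $R$ is the only member of its component. Hence $|E_t|=1$ and $|R\cap R'|\ge|R'|-1$. The case $R'=E-E_{t'}$ is symmetric. In the remaining case, $R\cap R'$ meets both $E_t$ and $E_{t'}$. This proves (4).

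Suppose $\mathcal B$ contained a covering set and a packing set, both of size at least 3. They would lie in different components and, by (4), share two elements $i,j$. Then $u_i+u_j<1$ and $(1-u_i)+(1-u_j)<1$, which is impossible. Two cases remain.

(α) *All members are packing sets.* Two elements of one component lie in every member of another component. For elements $i,j$ of different components, Lemma 5(i) and (4) give $c_i+c_j>e$, so they too lie in a common member.

Hence all pairs conflict, and a 0–1 point of $F$ has at most one zero. Applying (∗) to $u^j$ gives $\sum_{i\ne j}(1-u_i)\le1$. A packing set that omits $j$ must therefore be $E-\{j\}$, and (b) follows.

(β) *All members are covering sets.* Let $j\in E_1$ and $i\in E-E_1$. The members that omit $j$ all contain $i$, and their union is $E-\{j\}$. So the point of $\mathcal Z_j$ that marks $i$ is the incidence vector of $\{i,j\}$.

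All these vectors lie in $F$. Hence every $R$ with $\rho_K(R)\ge1$ contains $E_1$ or $E-E_1$. Also, $\rho_K(R)\ge2$ would force $R=E$. This is excluded: $E$ is a union of two covering sets, so $u(E)\le2$, and $E$ is not tight. Thus
$$F=\{y\in[0,1]^E\mid y(R)\ge1,\ R\in\mathcal R\},\qquad \mathcal R=\{R\mid\rho_K(R)=1\}.$$
Since $u>0$, tight sets are minimal members of $\mathcal R$.

Call a set a *transversal* if it meets every member of $\mathcal R$. By Lemma 5(i), no singleton is a transversal. If neither $E_1$ nor $E-E_1$ were a transversal, both would belong to $\mathcal R$. There would then be at most two tight sets, contrary to $e\ge3$. So we may name the two parts $X$ and $Y$ in such a way that $Y$ contains a minimal transversal $W$.

Put $q=|W|\ge2$ and take $i\in X$. Define $y_i=1-1/q$, $y_v=1/q$ for $v\in W$, and $y=0$ elsewhere. This point lies in $F$, since every member of $\mathcal R$ either contains $W$, or contains $i$ and meets $W$. It violates
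$$(q-1)y_i+y(W)\ge q,$$
which holds for every 0–1 point of $F$ supported in $W\cup\{i\}$. By (∗), $y$ has no zero coordinate. Thus $X=\{i\}$ and $Y=W$.

The minimality of $W$ now shows that $\{i,v\}\in\mathcal R$ for every $v\in W$. The only possible tight sets are these $e-1$ pairs and $W$. All of them must be tight, and (a) holds with $q=e-1$. Q.E.D.

We can now give the necessary and sufficient condition.

**Theorem 2.** *For a minimal cover $S$, the following statements are equivalent.*

(i) *$P$ has a fractional facet lifted from $S$.*

(ii) *For some $V$ with $S\subseteq V\subseteq N$, the polytope $P_V$ has an elementary facet lifted from $S$.*

(iii) *For some integer $q$ with $2\le q\le|J|-1$, the polytope $P$ has a fractional facet lifted from $S$ whose coefficients are all multiples of $1/q$.*

**Proof.** If (i) holds, $\bar Q$ has a fractional vertex. Choose one as above. Lemma 2 turns it into a lifted facet of some $P_V$ whose nonzero fractional parts are $1-u_j$, $j\in E$. By Proposition 1 this facet is elementary, so (ii) holds.

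Given (ii), lift the variables of $N-V$ sequentially. Each new coefficient is $s-1$ minus a sum of earlier coefficients, and so is a multiple of $1/q$. The fractional coefficients of the elementary facet are indexed by a subset of $J$, so $q\le|J|-1$. This gives (iii), which clearly implies (i). Q.E.D.

## 3. Covers with two weights

The next lemma produces lifting polyhedra from points in the plane. For a positive integer $D$, let
$$\Omega=\{(\xi,\eta)\mid \xi\le D,\ \eta\ge0,\ \eta\ge2\xi\}.$$

**Lemma 6.** *Let $t,D,\lambda$ be positive integers. Let $p_j=(h_j,d_j)$, $j\in J$, be integer vectors with $0<h_j\le t$ and $0<d_j<\lambda$, and let $A\ge\max\{d(J),\lambda+2\}$ be an integer. Let $S$ consist of $t$ items of weight $A$ and $D$ items of weight $A-2$. Put*
$$a_0=a(S)-\lambda,\qquad a_j=Ah_j-d_j\quad(j\in J).$$
*Then $S$ is a minimal cover, $J$ and $h_j$ have the meanings given in § 1, and*
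$$Q=\{y\ge0\mid y(M)\ge1\text{ whenever }p(M)-(t,\lambda)\in\Omega\}.$$

**Proof.** We have $s=t+D$ and $\mu_h=Ah-2\max\{0,h-t\}$. The first assertions follow from $0<\lambda\le A-2$ and $\mu_{h_j}-\lambda<a_j<\mu_{h_j}$.

For nonempty $M\subseteq J$ we have $a(M)+\lambda>A(h(M)-1)$. So $M$ is infeasible if $h(M)>s$, and $\rho(M)\le1$ whenever $M$ is feasible. By (2), $M$ is feasible with $\rho(M)=1$ exactly when $h(M)\le s$ and $a(M)+\lambda\le\mu_{h(M)}$. These conditions read
$$h(M)-t\le D,\qquad d(M)-\lambda\ge2\max\{0,h(M)-t\}.$$
Q.E.D.

**Example 1.** For $q\ge2$, consider
$$qx_1+qx_2+x_3+\dots+x_{q+3}\le q,\qquad S=\{1,2\}.$$
Here $|J|=q+1$, and $\bar Q$ is cut out of the cube by $y(M)\ge q-1$ for $|M|=q$. Its only fractional vertex gives the facet
$$x_1+x_2+\tfrac1q(x_3+\dots+x_{q+3})\le1,$$
which has pattern (P1). So the bound $q\le|J|-1$ is attained for every $|J|\ge3$.

**Example 2.** In Lemma 6 take $t=8$, $D=2$, $\lambda=26$, $A=50$, and the vectors $(1,5)$, $(2,8)$, $(3,9)$, $(4,12)$, $(5,13)$. The knapsack inequality is
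$$50\sum_{j=1}^8x_j+48(x_9+x_{10})+45x_{11}+92x_{12}+141x_{13}+188x_{14}+237x_{15}\le470 .$$
Name the elements of $J$ by their values $h_j$. The minimal sets $M$ in Lemma 6 are the five consecutive triples of the cyclic order $1,4,3,2,5$. The vertex $y\equiv\frac13$ gives the facet
$$\sum_{j=1}^{10}x_j+\tfrac23x_{11}+\tfrac53x_{12}+\tfrac83x_{13}+\tfrac{11}3x_{14}+\tfrac{14}3x_{15}\le9,$$
which has pattern (P2).

**Example 3.** In Lemma 6 take $t=\lambda=q\ge2$ and $D=1$. Use one element $i$ with vector $(1,q-1)$ and a set $W$ of $q$ elements with vector $(1,1)$. The minimal sets $M$ are $W$ and the pairs $\{i,v\}$, $v\in W$. The vertex with $y_i=1-1/q$ and $y_v=1/q$ gives a facet with pattern (P3).

The set systems in Examples 2 and 3 are familiar minimally nonideal ones (see [5]): fixing any coordinate at 0 or 1 leaves an integral polytope. Each system has exactly $|J|$ members, so the displayed vertex is the only fractional vertex of $\bar Q$. Taking $q=3$ in the three examples, we see that Theorem 2 fails if any one of (P1), (P2), (P3) is omitted.

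We turn to the lower bound. Graphs may have *half-edges*, which are edges with only one end. The *star* $\partial v$ of a node $v$ is the set of all edges at $v$. For a graph $G$ without isolated nodes, let
$$Q(G)=\{y\ge0\mid y(\partial v)\ge1\text{ for all nodes }v\}.$$
Call a cycle $C$ *free* if every node off $C$ has an edge with no end on $C$. The following criterion is known (cf. [6]). We include a proof to cover half-edges.

**Lemma 7.** *The vertices of $Q(G)$ are half-integral. If one of them is fractional, then $G$ has a free odd cycle. If $G$ has a free odd cycle, then the intersection of $Q(G)$ with the unit cube has a fractional vertex.*

**Proof.** Given a vertex $y$, consider its fractional edges and those of their ends whose constraints hold with equality. There are at least as many such nodes as such edges, since $y$ is a vertex. Each of these nodes has at least two fractional edges, and each edge has at most two ends. So the fractional edges form disjoint cycles, on whose nodes equality holds.

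Since $y$ is a vertex, these cycles are odd and $y=\frac12$ on them. All other edges that touch such a cycle have value 0. Every node has an edge of positive value, so the cycle is free.

Conversely, let $C$ be a free odd cycle. Give the value $\frac12$ to its edges, 0 to the other edges that touch it, and 1 to the remaining edges. This is the required vertex. Q.E.D.

**Theorem 3.** *Given a knapsack inequality and a minimal cover $S$, it is NP-complete to decide whether $P$ has a fractional facet lifted from $S$. The problem is NP-hard even on instances in which $a_0$ is bounded by a polynomial in $n$, the items of $S$ have two distinct weights, and every facet lifted from $S$ is half-integral.*

**Proof.** (a) *Membership in NP.* By Theorem 2 we may use as a certificate a fractional vertex $y\in[0,1]^J$ of $Q$ with $qy$ integral for some $q<n$, together with $|J|$ linearly independent constraints that are tight at $y$. The only nontrivial check is that $y\in Q$. By the definition of $\beta'_M$, this holds exactly when
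$$\max\Big\{x(S)+\sum_{j\in J}(h_j-y_j)x_j \;\Big|\; x\in P\Big\}\le s-1 .$$
After multiplication by $q$, the profits are integers between 0 and $n^2$. Dynamic programming over profits therefore finds the maximum in polynomial time.

(b) *The graph.* We reduce from 3SAT, using forbidden pairs of nodes in the manner of [8]. Let the formula have $\nu$ variables and $m$ clauses.

The *variable chain* has junctions $v_0,\dots,v_\nu$. Between $v_{i-1}$ and $v_i$ run two paths of $6m$ edges each, one for each value of the $i$th variable. The chain ends with one further edge $v_\nu v_*$.

The *clause chain* has junctions $w_0,\dots,w_m$. Between $w_{i-1}$ and $w_i$ run three paths of two edges each, one for each literal occurrence in the $i$th clause. Two *links* $v_*w_0$ and $w_mv_0$ close the chains into a ring.

For each occurrence $\omega$, let $w_\omega$ be the middle node of its path. Let $v_\omega$ be an inner node of the variable path that makes its literal false, chosen so that the nodes $v_\omega$ are distinct. Add two *guards*, each adjacent to $v_\omega$ and $w_\omega$ only.

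Links, edges at guards, and half-edges are called *head edges*. Add half-edges until every node has exactly two head edges, and call the resulting graph $G$. The guards and the nodes $v_\omega,w_\omega$ receive no half-edge, and every other node receives at least one.

We claim that $G$ has a free odd cycle if and only if the formula is satisfiable. A free cycle through both $v_\omega$ and $w_\omega$ must contain both guards, and so has length 4. A free odd cycle therefore contains no such pair, and hence no guard. Two parallel paths form an even cycle, so the odd cycle goes around the ring. It selects a value for each variable and an occurrence $\omega$ in each clause. Each selected literal is true, since the cycle avoids $v_\omega$.

Conversely, a satisfying assignment and a choice of one true literal per clause define a cycle $C$ of odd length $6m\nu+2m+3$. It contains no pair $\{v_\omega,w_\omega\}$. Each guard therefore has a neighbor off $C$. Each node $v_\omega$ or $w_\omega$ off $C$ is adjacent to a guard, and all other nodes have half-edges. So $C$ is free.

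(c) *The vectors.* Let $J$ be the edge set of $G$. We choose data for Lemma 6 such that $Q=Q(G)$.

The star of a node consists of its *head*, formed by its two head edges, and its *tail*, formed by its chain edges. Guards have empty tails. Every other tail has between one and six edges, all from the same chain.

Number the chain edges $1,\dots,c$ and put
$$\sigma_j=\sum_{r=0}^6 j^r(c^7+1)^r .$$
For a set $M$ of chain edges, the digits of $\sigma(M)$ in base $c^7+1$ are $|M|$ and the first six power sums of $M$. Hence, by Newton's identities,
$$\sigma(M)=\sigma(R)\ \text{ and }\ |R|\le6\quad\Longrightarrow\quad M=R. \tag{5}$$
Let $\Sigma=\sigma_1+\dots+\sigma_c$, $\Lambda=3\Sigma+1$ and $D=\Lambda\Sigma$. Define
$$p_j=\Lambda\sigma_j\,(1,1)\ \text{ on the variable chain},\qquad p_j=\sigma_j\,(1,3)\ \text{ on the clause chain}.$$
Each coordinate of the sum of all these vectors is at most $D$.

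Give each node an *offset*. For a node $v$ with tail $R$, put
$$o(v)=-p(R)\ \text{ on the variable chain},\qquad o(v)=(D,2D)-p(R)\ \text{ on the clause chain}.$$
The first guard of $\omega$ has offset 0, and the second has offset $o(v_\omega)+o(w_\omega)$.

The head edges fall into connected *blocks* of three kinds: two half-edges at one node; a link with a half-edge at each end; and the 4-cycle through two guards. In each block we label the edges *left* or *right* so that the left–right pairs are exactly the heads of its nodes. In the second kind the link is left, and in the third kind the labels alternate.

Give each head edge $j$ an offset $o_j$ so that the two offsets at each node $v$ add up to $o(v)$. In the first two kinds of block, the left edge gets 0 and each right edge gets the offset of its node. In the third kind, the edges at the first guard get 0. The edges from the second guard to $v_\omega$ and $w_\omega$ get $o(v_\omega)$ and $o(w_\omega)$, respectively. All coordinates of the $o_j$ lie in $[-2D,2D]$.

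Number the blocks $1,\dots,g$. In block $b$, put $\gamma_j=2g+b$ for left edges and $\gamma_j=4g+1-b$ for right edges. One edge, or two left edges, have sum at most $6g$. Two right edges, or any three edges, have sum at least $6g+2$. Hence a set of head edges has $\gamma$-sum $6g+1$ exactly when it is a left–right pair from one block, that is, the head of a node.

Finally, put
$$\Theta=(2|J|+3)D,\qquad t=\lambda=(6g+1)\Theta,\qquad p_j=\Theta\gamma_j\,(1,1)+o_j\ \text{ for head edges }j.$$
All coordinates of all $p_j$ lie strictly between 0 and $t$, as Lemma 6 requires.

(d) *The constraints.* We show that every star $M$ satisfies $p(M)-(t,\lambda)\in\Omega$, and that every set $M$ with this property contains a star. Write $(\xi,\eta)=p(M)-(t,\lambda)$.

The offsets and the chain edges together contribute at most $(2|J|+1)D=\Theta-2D$ in absolute value to each coordinate. So if the head edges of $M$ have $\gamma$-sum greater than $6g+1$, then $\xi>D$. If the sum is smaller, then $\eta<0$. We may therefore assume that $M$ consists of the head of a node $v$, a set $M_1$ from the variable chain, and a set $M_2$ from the clause chain. Let $R$ be the tail of $v$.

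If $v$ is on the variable chain, put $\Delta=\sigma(M_1)-\sigma(R)$. Then
$$(\xi,\eta)=\big(\Lambda\Delta+\sigma(M_2),\ \Lambda\Delta+3\sigma(M_2)\big).$$
Since $3\sigma(M_2)<\Lambda$, the condition $\eta\ge0$ forces $\Delta\ge0$, and $\eta\ge2\xi$ forces $\Delta\le0$. By (5), $M_1=R$. The star itself gives $(0,0)\in\Omega$.

If $v$ is on the clause chain, put $\Delta=\sigma(M_2)-\sigma(R)$. Then
$$(\xi,\eta)=\big(D+\Lambda\sigma(M_1)+\Delta,\ 2D+\Lambda\sigma(M_1)+3\Delta\big).$$
Since $|\Delta|<\Lambda$, the condition $\xi\le D$ forces $M_1=\emptyset$ and $\Delta\le0$. Then $\eta\ge2\xi$ forces $\Delta\ge0$. By (5), $M_2=R$. The star itself gives $(D,2D)\in\Omega$.

If $v$ is a guard, then $M$ already contains its star, and we need only check that $o(v)\in\Omega$. This is clear for a first guard. For a second guard, let $R_1$ and $R_2$ be the tails of $v_\omega$ and $w_\omega$. Its offset is
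$$(\xi,\eta)=\big(D-\Lambda\sigma(R_1)-\sigma(R_2),\ 2D-\Lambda\sigma(R_1)-3\sigma(R_2)\big).$$
Here $\xi\le D$, $\eta\ge0$, and $\eta-2\xi=\Lambda\sigma(R_1)-\sigma(R_2)\ge0$.

Lemma 6, with $A=d(J)+\lambda+2$, now gives a knapsack inequality and a cover with two weights such that $Q=Q(G)$. All numbers, including $s=t+D$, are polynomially bounded in the size of the formula. By Theorem 1 and Lemmas 2 and 7, all lifted facets are half-integral, and a fractional one exists exactly when the formula is satisfiable. Q.E.D.

*Remark 2.* Unless NP = coNP, the statement that sequential lifting finds all lifted facets of a given cover does not in general have a short certificate. We do not know whether Theorem 3 holds for covers whose weights are all equal.

## 4. Covers of fixed size

The covers in Theorem 3 are large. Proposition 1 lets us show that their size cannot be bounded, unless P = NP.

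A *level* is the set of all $j\in J$ with a given value of $h_j$. There are at most $s-1$ levels. Order each level by increasing weight, breaking ties arbitrarily. We use the following *exchange rule*, which is immediate from (2). If an element of a feasible set is replaced by an earlier element of the same level that is not in the set, then the set stays feasible and $\rho$ does not decrease.

**Lemma 8.** *In cases (a) and (c) of Proposition 1, $e\le2s^2$.*

**Proof.** Since $h_j\ge1$ and $\beta'_M\le s-1$, every tight set satisfies $|R|\le u(R)+s-1$. In case (a) this gives $e\le s+1$.

In case (c), suppose first that $u\equiv1/r$. Then $r\le s$, and by Lemma 4 every tight set has size $r$. Let $Y$ be a nonempty intersection of $E$ with a level, let $j$ be its last element, and let $R$ be a tight set containing $j$. By the exchange rule, the sets $(R-\{j\})\cup\{i\}$ with $i\in Y-R$ are tight. Together with $R$ they are linearly independent, and they share an element of $R-\{j\}$. Extend them to a basis. Lemma 5(i) gives $1+|Y-R|\le r$. So $|Y|<2s$ and $e\le2s^2$.

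It remains to treat $u\equiv1-1/r$ with $r\ge3$. We show that $E$ has at most one element on each level. Suppose that $i,j\in E$ lie on one level, with $i$ earlier than $j$.

Since $c_i=c_j$, linear independence gives a member $R\in\mathcal B$ that contains $j$ but not $i$. The set $R'=(R-\{j\})\cup\{i\}$ is also tight. We have $r\le e-2$, since otherwise $H$ would be a matching. So there is an element $l\notin R\cup R'$. Every point in a decomposition of $u^l$ has $z(R)=z(R')$, and hence $z_i=z_j$. One of these points has $z_j=0$. Thus $i$ and $j$ do not conflict.

By Lemma 5, the zero sets of the $r$ points of $\mathcal Z_j$ partition $E-\{j\}$. Each of them meets every packing set at most once. Let $Z$ be the one that contains $i$. Suppose a member of $\mathcal B$ contained both $j$ and some $v\in Z$. It would omit $i$, since $i$ and $j$ do not conflict. Exchanging $j$ for $i$ would then give a packing set that meets $Z$ twice, which is impossible.

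Adding $j$ to $Z$ therefore partitions $E$ into $r$ classes, each meeting every member at most once, and hence exactly once. The incidence vector of a class solves the system $y(R)=1$, $R\in\mathcal B$. But the unique solution of this system is $y\equiv1/r$, a contradiction. Q.E.D.

**Theorem 4.** *For each fixed $s$, one can decide in polynomial time whether a given minimal cover of size $s$ has a fractional lifted facet.*

**Proof.** By Lemma 2 we must decide whether $\bar Q$ is integral.

A feasible subset $K'$ of an admissible set $K$ satisfies $|K'|\le h(K')\le\beta'_{K'}\le s-1$. By the exchange rule, keeping only the first $s-1$ elements of $K$ on each level leaves $\rho_K(R)$ unchanged for all $R\subseteq J-K$. So we need only consider admissible sets with $|K|<s^2$.

For each such $K$, test all polytopes $F(K,E)$ with $|E|\le2s^2$ for integrality. There are polynomially many, each of bounded size. By Lemma 8, this detects cases (a) and (c) of Proposition 1.

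For case (b), let $G_K$ be the graph whose nodes are the $j\in J-K$ with $\rho_K(\{j\})=0$, and whose edges are the pairs with $\rho_K(\{i,j\})\ge1$. Call a clique $W$ *deficient* if $\rho_K(W)<|W|-1$. In case (b), $E$ is a clique by (3), and it is deficient because $u(E)<e-1$.

Conversely, a deficient clique shows that $\bar Q$ is not integral. Take a minimal one, $W$, of size $w\ge3$. By (3), $\rho_K(R)\le|R|-1$ for every nonempty $R\subseteq W$, and $\rho_K(W)\le w-2$ by deficiency. So $y\equiv1-1/(w-1)$ lies in $F(K,W)$. This point violates $y(W)\ge w-1$, which all 0–1 points of $F(K,W)$ satisfy.

By (3), every clique that contains a deficient clique is deficient. It therefore suffices to test the maximal cliques. Suppose a maximal clique contains two elements $j,j'$ of one level, with $j$ earlier. By the exchange rule, every node of that level before $j$ is adjacent to all other nodes of the clique, and so belongs to it. A maximal clique is thus determined by specifying at most two elements on each level, namely its last ones. This gives at most $(n+1)^{2s}$ candidates, each of which can be tested in polynomial time. Q.E.D.
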